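# Second-order optimality conditions that first fail at a prescribed number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the second-order theory of multi-objective optimization survives without upper second-order regularity. A problem is called exact if the infimum of the second-order tangent set test over unit critical directions equals the modulus of quadratic growth. We work at a point of a closed convex cone where inner and outer second-order tangent sets coincide, as they do for semialgebraic cones. First, if some problem posed directly over such a cone in $\mathbb R^n$ is inexact, then one with at most $n-2$ objectives is inexact. Secondly, if the cone has interior points and constraint mappings satisfying Robinson constraint qualification are admitted, two objectives are enough. Finally, we show that both numbers are optimal and that the first failure can occur at any number of objectives. For problems posed directly over the cone of non-negative univariate polynomials, one objective always gives exactness. At a polynomial with one zero of multiplicity $4l-2\ge6$ and all other zeros double, the first inexact problem has exactly $l$ objectives.

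## 1. Introduction

Throughout, $\inf\emptyset=+\infty$, $r_+=\max\{r,0\}$, and all objectives and constraint mappings are twice continuously differentiable. For a closed set $\Phi\subset\mathbb R^n$ and $f=(f_1,\dots,f_l)^T$, we study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Phi.\tag{1}$$

A point $\bar x\in\Phi$ is *locally weak efficient* if no nearby feasible point makes every objective strictly smaller. It is *weak stationary* if $\max_j\nabla f_j(\bar x)^Td\ge0$ on the tangent cone $T_\Phi(\bar x)$. The second-order tangent set $T^2_\Phi(\bar x,d)$ consists of the limits of sequences $w^k$ such that $\bar x+t_kd+\frac12t_k^2w^k\in\Phi$ for some $t_k\downarrow0$. We put

$$C(\bar x)=\{d\in T_\Phi(\bar x):\nabla f_j(\bar x)^Td\le0\ \ \forall j\},\qquad J(d)=\{j:\nabla f_j(\bar x)^Td=0\}.$$

**Definition 1.1.** Let $\bar x$ be weak stationary. The *test value* in a direction $d\in C(\bar x)$ is

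$$\tau(d)=\inf_{w\in T^2_\Phi(\bar x,d)}\ \max_{j\in J(d)}\big\{\nabla f_j(\bar x)^Tw+d^T\nabla^2f_j(\bar x)d\big\}.$$

The test value of the problem and its *growth modulus* are

$$\tau=\inf_{d\in C(\bar x),\ \|d\|=1}\tau(d),\qquad \gamma=\liminf_{x\to\bar x,\ x\in\Phi\setminus\{\bar x\}}\frac{2\max_j\{f_j(x)-f_j(\bar x)\}}{\|x-\bar x\|^2}.$$

The problem is *exact* at $\bar x$ if $\gamma=\tau$.

**Definition 1.2.** The *threshold* $\nu(\Phi,\bar x)$ is the least $l$ for which some Problem (1) with $l$ objectives has $\bar x$ as a weak stationary point and is inexact there. It is $\infty$ if there is no such $l$.

Exactness says that the second-order conditions have no gap. Since objectives may be repeated, inexact problems exist for every finite $l\ge\nu(\Phi,\bar x)$.

Second-order tangent sets were applied to Problem (1) in [3] and [2]. Zhang, Zhang and Zhang [14] extended the scalar theory of [4, 5] to cone constrained multi-objective problems. They proved that $\tau\ge0$ is necessary for local weak efficiency. They also proved that positivity of $\tau(d)$ for all non-zero critical $d$ is sufficient for local efficiency when $\Phi$ is upper second-order regular. Their argument gives $\nu=\infty$ for such sets, which include the polyhedral, second-order and semi-definite cones.

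Later work on scalar problems relaxed the assumptions. No-gap conditions under parabolic regularity are given in [12], and non-convex constraint sets are treated in [9]. In [7] and [1] regularity is avoided by using a different curvature term. None of the geometric hypotheses in these papers involves the number of objectives. We know of no earlier example in which exactness depends on that number.

We show that it does, already for a standard linear image of the semi-definite cone. Let $\mathcal P_{2N}$ be the cone of polynomials of degree at most $2N$ that are non-negative on $\mathbb R$. Every single-objective Problem (1) over $\mathcal P_{2N}$ is exact, although the cone is not parabolically regular when $2N\ge6$. If all zeros of $\bar p\ne0$ but one are double, counting a possible zero at infinity, then the threshold is determined by the remaining zero:

| multiplicity | 2 | 4 | 6 | 8 | 10 | 12 | $4l-2$, $l\ge2$ | $4l$ |
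|---|---|---|---|---|---|---|---|---|
| $\nu(\mathcal P_{2N},\bar p)$ | $\infty$ | $\infty$ | 2 | $\infty$ | 3 | $\infty$ | $l$ | $\infty$ |

Hence the weakest hypothesis that guarantees exactness is different for every $l$. We also find the largest finite threshold of a semialgebraic convex cone in each dimension.

Our positive results concern the uniform inequality $\tau>0$. Under upper second-order regularity it is equivalent to the directionwise condition of [14]. Without regularity it is not, see Remark 1. Our counterexamples satisfy both conditions.

Section 2 bounds finite thresholds in terms of the dimension. Section 3 shows that two objectives are decisive once constraint mappings are allowed. Section 4 computes thresholds for three families of cones, and Section 5 concludes.

## 2. Basic theorems for exactness

Recall that $\Phi$ is *upper second-order regular* at $\bar x$ with respect to $d$ if $\operatorname{dist}(w^k,T^2_\Phi(\bar x,d))\to0$ whenever $t_k\downarrow0$, $t_kw^k\to0$ and $\bar x+t_kd+\frac12t_k^2w^k\in\Phi$.

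If $\gamma<\infty$, a *minimizing sequence* is a sequence $x^k$ realizing the lower limit $\gamma$ such that $t_k=\|x^k-\bar x\|\downarrow0$ and $(x^k-\bar x)/t_k$ converges. The limit $d$, called its direction, is a unit critical direction. The first lemma restates the arguments of [14, Section 2].

**Lemma 2.1.** *Let $\bar x$ be weak stationary.*

(i) *One has $\gamma\le\tau$.*

(ii) *If $\Phi$ is upper second-order regular with respect to the direction $d$ of a minimizing sequence, then $\gamma=\tau=\tau(d)$.*

(iii) *An inexact problem can be modified, keeping $\Phi$ and $l$, so that $\gamma<0<\tau$. Then the test is passed, but $\bar x$ is not locally weak efficient.*

*Proof.* Let $x^k=\bar x+t_kd+\frac12t_k^2w^k$, where $d$ is a unit critical direction and $t_kw^k\to0$. For $j\in J(d)$,

$$2t_k^{-2}\big(f_j(x^k)-f_j(\bar x)\big)=\nabla f_j(\bar x)^Tw^k+d^T\nabla^2f_j(\bar x)d+o(1).$$

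For $j\notin J(d)$ the left side tends to $-\infty$. Taking feasible $x^k$ with $w^k\to w\in T^2_\Phi(\bar x,d)$ gives (i). Taking a minimizing sequence and replacing $w^k$ by a nearest point of $T^2_\Phi(\bar x,d)$ gives (ii). For (iii), subtract $\frac c2\|x-\bar x\|^2$ from every objective, where $\gamma<c<\tau$. ∎

For the rest of this section $\Phi$ is convex and translated so that $\bar x=0$. We assume that inner and outer second-order tangent sets coincide:

**(H)** If $w\in T^2_\Phi(\bar x,d)$, then $\operatorname{dist}(\bar x+td+\frac12t^2w,\Phi)=o(t^2)$ as $t\downarrow0$.

Semialgebraic sets satisfy (H), because a semialgebraic function of one variable has one-sided limits. Define

$$D=\{h:T^2_\Phi(0,h)\ne\emptyset\},\qquad q(b,h)=\inf\{\langle b,w\rangle:w\in T^2_\Phi(0,h)\}.$$

By (H), the graph of $T^2_\Phi(0,\cdot)$ is convex. Thus $D$ is a convex cone with $\Phi\subset D$ and $\operatorname{cl}D=T_\Phi(0)$. If $\langle b,\cdot\rangle\ge0$ on $\Phi$, then $q(b,\cdot)$ is finite, non-negative and convex on $D\cap b^\perp$. Both $q(b,\cdot)$ and $\tau(\cdot)$ are positively homogeneous of degree two.

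For $\theta$ in the unit simplex $\Delta$, put

$$a_\theta=\sum_j\theta_j\nabla f_j(0),\qquad H_\theta(h)=\sum_j\theta_jh^T\nabla^2f_j(0)h.$$

Let $\Theta$ be the compact set of $\theta\in\Delta$ with $\langle a_\theta,\cdot\rangle\ge0$ on $\Phi$. At a weak stationary point, the minimax theorem gives $\Theta\neq\emptyset$ and

$$\tau(h)=\max_{\theta\in\Theta}\{H_\theta(h)+q(a_\theta,h)\},\qquad h\in C(0)\cap D.\tag{2}$$

Indeed, every $\theta\in\Theta$ is supported in $J(h)$. Any other weight gives $q(a_\theta,h)=-\infty$, since $T^2_\Phi(0,h)+\mathbb R_+\Phi\subset T^2_\Phi(0,h)$.

**Definition 2.2.** An *obstruction of length* $s\ge1$ consists of vectors $b_1,\dots,b_s$, numbers $\alpha<\beta$, and sequences $x^k\in\Phi$, $t_k\downarrow0$ with $x^k/t_k\to d$, such that:

(O1) $\langle b_1,\cdot\rangle\ge0$ on $\Phi$, $\ \limsup_k2\langle b_1,x^k\rangle/t_k^2\le\alpha$, and $\limsup_k\langle b_i,x^k\rangle/t_k^2<\infty$ for all $i$;

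(O2) $q(b_1,h)\ge\beta$ for all $h\in D$ in some neighbourhood of $d$ that satisfy $\langle b_i,h\rangle\le0$ for all $i$.

From (O1) we get $\alpha\ge0$, $\langle b_1,d\rangle=0$ and $\langle b_i,d\rangle\le0$. As $q(b_1,0)=0<\beta$, we have $d\ne0$, and we always rescale so that $\|d\|=1$.

**Lemma 2.3.** *If $\nu(\Phi,0)<\infty$, then an obstruction exists. If an obstruction of length $s$ exists, then $\nu(\Phi,0)\le s+1$.*

*Proof.* Take a problem with $\gamma<0<\tau$, a number $c\in(0,\tau)$ and a minimizing sequence with direction $d$. Taylor expansion gives $\nabla f_j(0)^Tx^k\le O(t_k^2)$ and

$$\limsup_k2\langle a_\theta,x^k\rangle/t_k^2\le-H_\theta(d),\qquad\theta\in\Theta.$$

Put $C_0=C(0)\cap D$. The vectors $a_\theta,\nabla f_1(0),\dots,\nabla f_l(0)$ give an obstruction provided that

$$q(a_\theta,h)\ge c/2-H_\theta(d)\quad\text{for all }h\in C_0\text{ near }d.\tag{3}$$

If $d\notin\operatorname{cl}C_0$, this holds for any $\theta\in\Theta$.

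Otherwise choose $v\in\operatorname{ri}C_0$ and a polytope $W\subset C_0$ that is a relative neighbourhood of $v$. By convexity there is $M$ with $q(a_\theta,\cdot)\le M$ on $W$ for all $\theta\in\Theta$. For $0<\varepsilon<1$, the point $d_\varepsilon=(1-\varepsilon)d+\varepsilon v$ lies in $C_0$. Let $\theta$ attain the maximum in (2) at $d_\varepsilon$. If $h\in C_0$ is close enough to $d$, then $d_\varepsilon=(1-\varepsilon)h+\varepsilon v'$ with $v'\in W$. Convexity and non-negativity of $q$ give

$$q(a_\theta,h)\ge q(a_\theta,d_\varepsilon)-\varepsilon M\ge c\|d_\varepsilon\|^2-H_\theta(d_\varepsilon)-\varepsilon M.$$

Since $H_\theta(d_\varepsilon)\to H_\theta(d)$ uniformly in $\theta$, a small $\varepsilon$ yields (3).

Conversely, take an obstruction and $c\in(\alpha,\beta)$. Let $\Pi$ be the orthogonal projection onto $d^\perp$, and put

$$f_1=\langle b_1,x\rangle-\tfrac c2\|x\|^2+M\|\Pi x\|^2,\qquad f_i=\langle b_i,x\rangle-M\|x\|^2\ \ (2\le i\le s),\qquad f_{s+1}=-\langle d,x\rangle.$$

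The origin is weak stationary, and (O1) gives $\gamma<0$ for large $M$. A unit critical direction $h$ satisfies $\langle b_1,h\rangle=0$ and $\langle d,h\rangle\ge0$, and

$$\tau(h)\ge q(b_1,h)-c+2M\|\Pi h\|^2.\tag{4}$$

Near $d$ the right side is at least $\beta-c$. Away from $d$, the norm $\|\Pi h\|$ is bounded below and $q(b_1,h)\ge0$. Hence $\tau>0$ for large $M$. ∎

The next lemma turns the inequalities of an obstruction into equations. Its first step is facial reduction, an idea of Borwein and Wolkowicz [6], applied to the possibly non-closed cone $D$.

**Lemma 2.4.** *If an obstruction exists, then there is one for which $b_1,\dots,b_s$ are linearly independent and $V=\{b_1,\dots,b_s\}^\perp$ satisfies*

$$d\in V,\qquad D\cap(-D)\subset V,\qquad\operatorname{dist}(x^k,V)=O(t_k^2).$$

*Proof.* Take an obstruction of least length $s$. Put $P=\{h:\langle b_i,h\rangle\le0\ \forall i\}$, $D_0=D$ and $D_1=D\cap b_1^\perp$.

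*Step 1.* Suppose that $D_i$ is defined, $i\ge1$, and $P\cap\operatorname{ri}D_i=\emptyset$. Polyhedral separation [13, Theorem 20.2] gives a vector $b'_{i+1}$ that, as a linear form, is non-positive on $P$, non-negative on $D_i$ and not identically zero on $D_i$. Put $D_{i+1}=D_i\cap(b'_{i+1})^\perp$.

By Farkas' lemma the new vectors are non-negative combinations of $b_1,\dots,b_s$. They are linearly independent modulo $b_1$. So the process stops at some $s'\le s$, with a point $v\in P\cap\operatorname{ri}D_{s'}$.

The list $b_1,b_2',\dots,b'_{s'}$ satisfies (O1), and its inequalities cut $D$ down to $D_{s'}$. Let $\varphi$ equal $q(b_1,\cdot)$ on $D_{s'}$ and $+\infty$ elsewhere. The closure of a proper convex function is its limit along segments from the relative interior of its domain [13, Theorem 7.5]. Since $[d,v]\subset P$,

$$\liminf_{h\to d}\varphi(h)=\lim_{\varepsilon\downarrow0}\varphi\big((1-\varepsilon)d+\varepsilon v\big)\ge\beta.$$

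The new list is therefore an obstruction, with a slightly smaller $\beta$. Hence $s'=s$, and we drop the primes. Now each $b_i$ is non-negative on $D_{i-1}$, and induction gives $D\cap(-D)\subset V$.

Suppose that $b_1=0$. Then (O2) says that no $h\in D$ near $d$ satisfies all the inequalities. Since $d\in\operatorname{cl}D$, this forces $s\ge2$, and $b_2,\dots,b_s$ is a shorter obstruction with large $\alpha<\beta$. Thus $b_1\neq0$, and the list is linearly independent.

*Step 2.* Deleting $b_i$, for $i\ge2$, preserves (O1) and so must destroy (O2). Hence there are points $v_i\in D$ arbitrarily near $d$ with

$$\langle b_i,v_i\rangle>0,\qquad\langle b_j,v_i\rangle\le0\quad(j\ne i).$$

It follows that $\langle b_i,d\rangle=0$, so $d\in V$.

Fix one such $v_i$ for each $i\geq2$. Step 1 gives $\langle b_j,v_i\rangle=0$ for $j<i$. For $i=s,s-1,\dots,2$ in turn, add to $v_i$ suitable non-negative multiples of $v_{i+1},\dots,v_s$ and rescale. This produces $v_i\in D$ with $\langle b_j,v_i\rangle=\delta_{ij}$ for all $j$.

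*Step 3.* By (H) there are points $z^{ik}=t_kv_i+O(t_k^2)$ in $\Phi$. The numbers $\varepsilon_{ik}=(-\langle b_i,x^k\rangle)_+/t_k$ tend to zero. Put

$$\tilde x^k=\frac{x^k+\sum_{i\ge2}\varepsilon_{ik}z^{ik}}{1+\sum_{i\ge2}\varepsilon_{ik}}\in\Phi.$$

Then $\tilde x^k/t_k\to d$, and $\langle b_i,\tilde x^k\rangle=\langle b_i,x^k\rangle_++o(t_k^2)$ for all $i$. So $\tilde x^k$ satisfies (O1) and lies within $O(t_k^2)$ of $V$. ∎

**Theorem 2.5.** *Let $\Phi\subset\mathbb R^n$ be closed and convex, let (H) hold at $\bar x$, and suppose that $\nu(\Phi,\bar x)<\infty$. Then $n\ge3$ and $\nu(\Phi,\bar x)\le n-1$. If $\Phi$ is a cone, then $n\ge4$ and $\nu(\Phi,\bar x)\le n-2$.*

*Proof.* Take the obstruction of Lemma 2.4 for $\Phi-\bar x$. By Lemma 2.3 it suffices to show that $\dim V\ge2$, and that $\dim V\ge3$ for a cone.

If $V=\mathbb Rd$, then $x^k=t_k'd+\frac12(t_k')^2w^k$ with $t'_k/t_k\to1$ and $w^k$ bounded. A cluster point of $w^k$ shows that $d\in D$ and $q(b_1,d)\le\alpha$, contrary to (O2).

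Now let $\Phi$ be a cone. At its vertex we have $T^2_\Phi(0,d)=T_\Phi(d)$, which contains every $w^k$ occurring in the definition of upper second-order regularity. So Lemma 2.1 gives $\bar x\ne0$. Moreover $\bar x\in D\cap(-D)\subset V$. We have $d\notin\mathbb R\bar x$, since otherwise $q(b_1,d)=0$.

If $V=\operatorname{span}\{\bar x,d\}$, write $x^k=t_k'd+\varepsilon_k\bar x+O(t_k^2)$, where $\varepsilon_k=o(t_k)$. The points $(x^k-\varepsilon_k\bar x)/(1+\varepsilon_k)$ belong to $\Phi-\bar x$, satisfy (O1) and lie within $O(t_k^2)$ of $\mathbb Rd$. This gives the same contradiction. ∎

## 3. Cone constrained problems

Let $K$ be a closed convex cone in a Euclidean space $Y$. We turn to

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\tag{5}$$

which is Problem (1) with $\Phi=G^{-1}(K)$. Write $\bar y=G(\bar x)$ and $A=DG(\bar x)$. We call the problem *admissible at* $\bar y$ if $\bar x$ is weak stationary and Robinson constraint qualification, $0\in\operatorname{int}(\bar y+A\mathbb R^n-K)$, holds. In that case [5, Corollary 2.91 and Proposition 3.33] give

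$$T_\Phi(\bar x)=A^{-1}T_K(\bar y),\qquad T^2_\Phi(\bar x,h)=A^{-1}\big(T^2_K(\bar y,Ah)-D^2G(\bar x)(h,h)\big).\tag{6}$$

Let $L=\theta^Tf+\langle\lambda,G\rangle$ and $H_{\theta,\lambda}(h)=h^T\nabla^2_{xx}L(\bar x,\theta,\lambda)h$. Let $\Lambda$ be the set of $(\theta,\lambda)\in\Delta\times N_K(\bar y)$ with $\nabla_xL(\bar x,\theta,\lambda)=0$.

We use two facts obtained by convex duality in the proofs of [14, Theorems 3.1 and 3.3]. For an admissible problem, $\Lambda$ is non-empty and compact. If $h\in C(\bar x)$ and $T^2_K(\bar y,Ah)$ is non-empty and convex, then

$$\tau(h)=\max_{(\theta,\lambda)\in\Lambda}\big\{H_{\theta,\lambda}(h)-\sigma(\lambda\mid T^2_K(\bar y,Ah))\big\},\tag{7}$$

where $\sigma$ is the support function.

Along a minimizing sequence, Taylor expansion of $L$ gives

$$\gamma\ge H_{\theta,\lambda}(d)+\limsup_k2\langle-\lambda,G(x^k)-\bar y\rangle/t_k^2,\qquad(\theta,\lambda)\in\Lambda.\tag{8}$$

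We also use Hoffman's bound [10]: the distance from a point to a non-empty polyhedron $\{x:Bx\le c\}$ is at most a constant, depending only on $B$, times the largest violation of the inequalities.

**Theorem 3.1.** *Let $K$ have non-empty interior and satisfy (H) at $\bar y$. The following are equivalent:*

(a) *every Problem (5) admissible at $\bar y$ is exact;*

(b) *every such problem with two objectives is exact;*

(c) *$\nu(K,\bar y)=\infty$.*

*Proof.* Clearly (a) implies (b). Below, $D$ and $q$ refer to $K-\bar y$.

(b)⇒(c). Suppose that $\nu(K,\bar y)<\infty$, and take the obstruction of Lemma 2.4. Along a subsequence, $x^k=z^k+\frac12t_k^2w^k$ with $z^k\in V$ and $w^k\to w$. Fix $e\in\operatorname{int}K$, so that $\langle b_1,e\rangle>0$, and fix $c\in(\alpha,\beta)$. On $V\times\mathbb R$ define

$$G(z,\xi)=\bar y+z+\tfrac12\|z\|^2w+\xi e,$$

$$f_1=\langle b_1,G(z,\xi)-\bar y\rangle-\tfrac c2\|z\|^2+M\|\Pi z\|^2,\qquad f_2=-\langle d,z\rangle.$$

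This problem is admissible, with the origin as reference point. For $\delta>0$ and large $k$,

$$G(z^k,\delta t_k^2)=\bar y+x^k+t_k^2(\delta e+o(1))\in K.$$

Choosing $\delta$ with $\alpha+2\delta\langle b_1,e\rangle<c$ shows that $\gamma<0$. Critical directions have the form $(h,0)$ with $h\in V$ and $\langle d,h\rangle\ge0$. By (6), those of unit length satisfy (4). Hence $\tau>0$ for large $M$, and (b) fails.

(c)⇒(a). Suppose that an admissible problem has $\gamma<0<c<\tau$, and take a minimizing sequence with direction $d$. We repeat the proof of (3) with $C_0=\{h\in C(\bar x):Ah\in D\}$. In place of $\Theta$, $H_\theta$, $q(a_\theta,\cdot)$ and (2), we use $\Lambda$, $H_{\theta,\lambda}$, $q(-\lambda,A\,\cdot)$ and (7). We obtain $(\theta,\lambda)\in\Lambda$ with

$$q(-\lambda,Ah)\ge c/2-H_{\theta,\lambda}(d)\quad\text{for all }h\in C_0\text{ near }d.$$

Put $b_1=-\lambda$ and $P=\{h:\nabla f_j(\bar x)^Th\le0\ \forall j\}$. Describe the polyhedral cone $AP$ by inequalities $\langle b_i,\cdot\rangle\le0$, $2\le i\le s$.

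By Hoffman's bound, $G(x^k)-\bar y$ lies within $O(t_k^2)$ of $AP$. Together with (8), this gives (O1) for that sequence, with direction $Ad$ and $\alpha=-H_{\theta,\lambda}(d)$. By the same bound, each point of $AP$ near $Ad$ is the image of a point of $P$ near $d$. With (6), this gives (O2) for $\beta=\alpha+c/2$. Lemma 2.3 now yields $\nu(K,\bar y)<\infty$. ∎

## 4. Three families of cones

We first establish some facts common to the following two settings. In both, $K$ is the cone of functions in $Y$ that are non-negative on $\mathbb R$.

- **Polynomials.** $Y$ consists of the polynomials of degree at most $2N$, and $\bar p\in K$ has degree $2N$.
- **Splines.** For an even $m\ge2$, $Y$ is spanned by the even powers $1,r^2,\dots,r^{m-2}$ and by $r$, $r_+^m$, $r^{2m}$. Here $\bar p=r^{2m}$.

By Lemma 2.1(iii), thresholds do not depend on the inner product chosen on $Y$.

At a real zero $z$ of $\bar p$ of multiplicity $2m$, write $\bar p(z+r)=r^{2m}u(r)$ with $u(0)>0$. Each $h\in Y$ has an expansion

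$$\frac{h(z+r)}{u(r)}=\sum_{i<m}h_ir^i+h_m\chi(r)+O(\|h\|\,|r|^{m+1}),$$

where $\chi(r)=r^m$ for polynomials and $\chi(r)=r_+^m$ for splines. We write $h_{z,i}$ when the zero must be specified.

The *order* of $h$ at $z$ is the least $i<m$ with $h_i\ne0$, or $m$ if there is none. We call $h$ *leading-positive* at $z$ if its order $i$ is even and less than $m$, and $h_i>0$. Put

$$\kappa_z(h)=\begin{cases}-\infty&\text{if }h_0>0,\\0&\text{if $h$ is leading-positive and }h_0=0,\\-2\min_{y\in\mathbb R}\{y^{2m}+h_m\chi(y)\}&\text{if $h$ has order }m,\\+\infty&\text{otherwise.}\end{cases}$$

Second-order tangents to cones of non-negative functions go back to [11] and [8]. We give a direct proof of the case needed here.

**Lemma 4.1.** *The cone $K$ satisfies (H) at $\bar p$, and $T_K(\bar p)=\{h:h_{z,0}\ge0\ \forall z\}$. For $h\in T_K(\bar p)$,*

$$T^2_K(\bar p,h)=\{w:w_{z,0}\ge\kappa_z(h)\ \ \forall z\}.$$

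*Proof.* For small $\delta>0$, let $\mu(t)$ be the minimum of $(\bar p+th)(z+r)/u(r)$ over $|r|\le\delta$. We claim that $-2\mu(t)/t^2\to\kappa_z(h)$ as $t\downarrow0$.

If $h_0>0$, then $\mu(t)$ is at least a positive multiple of $t$. In the second case of the definition, $\mu(t)=0$. In the third case, the substitution $r=t^{1/m}y$ turns the function into

$$t^2\big(y^{2m}+h_m\chi(y)+O(|r|\,|y|^m)\big),$$

whose minimizers $y$ stay bounded. In the fourth case, let $i<m$ be the order and choose $r=\pm t^{1/m}$ with $h_ir^i<0$. The value there is $-|h_i|t^{1+i/m}(1+o(1))$. This proves the claim.

The minimizers $r$ tend to $0$. Evaluating at them shows that $w_{z,0}\ge\kappa_z(h)$ for all $w\in T^2_K(\bar p,h)$.

Conversely, suppose that all these inequalities are strict. By the claim, $\bar p+th+\frac12t^2w\ge0$ on a fixed neighbourhood of the zeros for all small $t>0$. The same holds elsewhere, because there $|g|\le\mathrm{const}\,\|g\|\,\bar p$ for all $g\in Y$. Adding small positive constants to $w$ handles non-strict inequalities and proves (H).

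Likewise, $\bar p+th\in K$ for small $t$ if all $h_{z,0}>0$. This gives the tangent cone. ∎

**Lemma 4.2.** *Let $P\subset T_K(\bar p)$ be a polyhedral cone. Suppose that $\bar p+h^k\in K$, $t_k\downarrow0$, $h^k/t_k\to g$ and $\operatorname{dist}(h^k,P)=O(t_k^2)$. Fix a zero $z$ and put $\omega_z=\liminf_k2h^k_0/t_k^2\in[0,\infty]$.*

(i) *If $v$ has least order among the elements of $P$ that are leading-positive at $z$, then $g+\varepsilon v$ is leading-positive at $z$ for every $\varepsilon>0$.*

(ii) *If $P$ has no such element, then $g$ has order $m$. If moreover $\chi$ is an even function, then $\kappa_z(g)\le\omega_z$.*

(iii) *If $m=1$, then $g_1^2/2\le\omega_z$.*

*Proof.* Let $i^*$ be the order of $v$ in case (i), and let $i^*=m$ in case (ii). For even $i<i^*$, every $h\in P$ with $h_0=\dots=h_{i-1}=0$ has $h_i\le0$. Hoffman's bound therefore gives

$$h_i^k\le M\Big(t_k^2+\sum_{j<i}|h^k_j|\Big).$$

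Let $i_g$ be the order of $g$, and put

$$\rho_k=t_k^{1/m},\qquad S_k=t_k^2+\sum_{i\le i_g}|h^k_i|\rho_k^i.$$

For even $i<i^*$ with $i\le i_g$, we obtain

$$h_i^k\rho_k^i\le M\rho_kS_k\ \ \text{ if }i>0,\qquad h_i^k\le Mt_k^2\ \ \text{ if }i=0.\tag{9}$$

Consider $\pi_k(y)=(\bar p+h^k)(z+\rho_ky)/u(\rho_ky)$, which is non-negative for fixed $y$ and large $k$. The terms of $h^k$ beyond index $i_g$ contribute $O(t_k\rho_k^{i_g+1})=o(S_k)$.

Suppose that $S_k/t_k^2$ is unbounded, as it must be when $i_g<m$. Along a subsequence with $S_k/t_k^2\to\infty$, the functions $\pi_k/S_k$ converge to a non-zero non-negative polynomial. Its coefficients are the limits of $h_i^k\rho_k^i/S_k$ for $i\le\min\{i_g,m-1\}$. Its degree $i$ is even and its top coefficient is positive, so (9) gives

$$i^*\le i\le\min\{i_g,m-1\}.\tag{10}$$

Assertion (i) is clear if $i_g>i^*$. Otherwise $i_g<m$, and (10) gives $i=i_g=i^*$. Then $g_{i^*}>0$, and (i) follows again.

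In case (ii), (10) is impossible. Hence $i_g=m$ and $S_k=O(t_k^2)$. Along a suitable subsequence, $\pi_k/t_k^2$ converges to

$$y^{2m}+g_m\chi(y)+\frac{\omega_z}2+\sum_{0<i<m}\beta_iy^i\ge0,$$

and (9) gives $\beta_i\le0$ for even $i$. If $\chi$ is even, averaging over $\pm y$ yields $\kappa_z(g)\le\omega_z$.

For (iii), evaluate $\bar p+h^k$ at $z-t_kg_1/2$. ∎

**Lemma 4.3.** *Consider a Problem (5) admissible at $\bar p$, with $\gamma<\infty$ and a minimizing sequence of direction $d$. Then Lemma 4.2 applies to $P=AC(\bar x)$, $h^k=G(x^k)-\bar p$ and $g=Ad$. The problem is exact if there are $d_\varepsilon\in C(\bar x)$, converging to $d$ or to $-d$ as $\varepsilon\downarrow0$, such that at every zero*

$$\kappa_z(Ad_\varepsilon)<\infty,\qquad\limsup_{\varepsilon\downarrow0}\kappa_z(Ad_\varepsilon)\le\omega_z.\tag{11}$$

*At a double zero, (11) holds automatically.*

*Proof.* The cone $C(\bar x)$ is defined by finitely many linear inequalities, which $x^k-\bar x$ violates by $O(t_k^2)$. Hoffman's bound gives the first assertion.

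Each multiplier has the form $\langle\lambda,h\rangle=-\sum_z\lambda_zh_{z,0}$ with $\lambda_z\ge0$, and the forms $h_{z,0}$ are linearly independent. So (7) and (8) give

$$\tau(d_\varepsilon)=\max_\Lambda\Big\{H_{\theta,\lambda}(d_\varepsilon)+\sum_{\lambda_z>0}\lambda_z\kappa_z(Ad_\varepsilon)\Big\},\qquad\gamma\ge\sup_\Lambda\Big\{H_{\theta,\lambda}(d)+\sum_{\lambda_z>0}\lambda_z\omega_z\Big\}.$$

In particular, $\lambda_z=0$ throughout $\Lambda$ when $\omega_z=\infty$. Since $\Lambda$ is compact and $H_{\theta,\lambda}$ is even, (11) yields $\limsup\tau(d_\varepsilon)\le\gamma$. As $\|d_\varepsilon\|\to1$, we get $\tau\le\gamma$.

At a double zero, $\kappa_z(h)\le h_1^2/2$ on $T_K(\bar p)$, so Lemma 4.2(iii) gives (11). ∎

Problems with $\gamma=\infty$ are exact by Lemma 2.1(i), and we disregard them below.

### 4.1. The cone of non-negative polynomials

If $0\ne\bar p\in\mathcal P_{2N}$ has degree less than $2N$, we count $\infty$ as a zero of multiplicity $2N-\deg\bar p$. All other zeros considered are real.

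**Theorem 4.4.** *Let $\bar p\in\mathcal P_{2N}$ and $\nu=\nu(\mathcal P_{2N},\bar p)$.*

(i) *One always has $\nu\ge2$.*

(ii) *If $\bar p\ne0$ has a zero of multiplicity $4l-2$ with $l\ge2$, then some Problem (1) with $l$ quadratic objectives has $\gamma<0<\tau$ at $\bar p$.*

(iii) *Suppose that $\bar p\ne0$ has at most one zero of multiplicity greater than two. If there is such a zero and its multiplicity is $4l-2$, then $\nu=l$. Otherwise $\nu=\infty$.*

*Proof.* At the vertex, $\nu=\infty$ by upper second-order regularity. If $\bar p\ne0$, choose $r_0$ with $\bar p(r_0)>0$. The linear automorphism $p(r)\mapsto r^{2N}p(r_0+1/r)$ of $\mathcal P_{2N}$ preserves multiplicities, so we may assume that $\deg\bar p=2N$. We apply Lemma 4.3 with $G$ the identity.

(i) With one objective, $\nabla f(\bar p)^Th=\sum_z\lambda_zh_{z,0}$ for some $\lambda_z\ge0$. The critical cone consists of the tangent directions that vanish at the zeros with $\lambda_z>0$. It contains

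$$v=\prod_{\lambda_z>0}(r-z)^2.$$

We verify (11) for $d_\varepsilon=d+\varepsilon v$ at each zero with $m\ge2$.

If $\lambda_z=0$, then $\kappa_z(d_\varepsilon)=-\infty$. If $\lambda_z>0$ and $m\ge3$, then $v$ is leading-positive of least order in $C(\bar p)$, so Lemma 4.2(i) gives $\kappa_z(d_\varepsilon)\le0\le\omega_z$. If $\lambda_z>0$ and $m=2$, then Lemma 4.2(ii) applies. Both $d$ and $v$ have order $2$, and $\kappa_z(d_\varepsilon)\to\kappa_z(d)\le\omega_z$.

(ii) Translate the zero to $0$, and put $m=2l-1$. Let

$$\psi(y)=y^{2m}-2\chi(y)+y+1.$$

This equals $(y^m-1)^2+y$ for $y>0$, and is at least $y^{2m}+y+1$ for $y\le0$. Being positive and coercive, it satisfies $\psi\ge2\eta$ for some $\eta>0$. With $h=p-\bar p$, define

$$f_1(p)=h_0-\frac{1-\eta}4h_m^2+\|h-h_mu\chi\|^2,\qquad f_j(p)=h_{2j-2}-\|h\|^2\quad(2\le j\le l).\tag{12}$$

The first objective makes $\bar p$ weak stationary.

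A critical direction $d$ has $d_0=0$ and $d_i\le0$ for every even $i<m$, so it is not leading-positive. Therefore $\tau(d)=+\infty$ unless $d$ has order $m$. In that case $\kappa_0(d)=d_m^2/2$, and

$$\tau(d)\ge\frac\eta2d_m^2+2\|d-d_mu\chi\|^2.$$

The right side is a positive definite quadratic form, so $\tau>0$.

On the other hand, for $\rho>0$ the polynomial $p_\rho(r)=\rho^{2m}u(r)(\psi(r/\rho)-2\eta)$ is non-negative, and

$$p_\rho-\bar p=u(r)\big(-2\rho^m\chi(r)+\rho^{2m-1}r+(1-2\eta)\rho^{2m}\big).\tag{13}$$

As $\rho\downarrow0$, the norm of this difference is comparable to $\rho^m$. Moreover,

$$f_1(p_\rho)=-\eta\rho^{2m}+O(\rho^{4m-2}),\qquad f_j(p_\rho)=-\|p_\rho-\bar p\|^2\quad(j\ge2).$$

Since $m\ge2$, this gives $\gamma<0$.

(iii) If all zeros are double, take $d_\varepsilon=d$. Otherwise let $0$ be the exceptional zero, of multiplicity $2m$.

If $C(\bar p)$ has an element that is leading-positive at $0$, then Lemma 4.2(i) gives (11) with $d_\varepsilon=d+\varepsilon v$. If it has none and $m$ is even, then Lemma 4.2(ii) gives (11) with $d_\varepsilon=d$. Thus $\nu=\infty$ for even $m$.

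Let $m=2l-1$, and suppose that there are fewer than $l$ objectives. Their gradients annihilate some non-zero combination of the $l$ polynomials

$$u,\ ur^2,\ \dots,\ ur^{m-1}.$$

This combination vanishes at the other zeros and, after a change of sign if needed, is leading-positive at $0$. It is therefore critical, and the problem is exact. Together with (ii), this gives $\nu=l$. ∎

In particular, every bi-objective Problem (1) over $\mathcal P_{2N}$ is exact if and only if $2N\le4$. Where (iii) gives $\nu=\infty$, Theorem 3.1 extends exactness to all admissible Problems (5).

**Remark 1.** Let $0$ be a zero of multiplicity $2m\ge6$. The polynomials

$$u(r)\big(r^{2m}-2\rho^mr^m+2\rho^{2m-2}r^2\big)$$

are non-negative, because $y^{2m-2}-2y^{m-2}+2\ge0$. They vanish at $0$ and approach $\bar p$ in the direction $d=-2ur^m$. Yet $w_0\ge2$ on $T^2_K(\bar p,d)$. So for the normal $h\mapsto-h_0$, the second subderivative of the indicator of $K$ in direction $d$ is $0$, while the negative support function of $T^2_K(\bar p,d)$ is $2$. The cone is thus neither upper second-order regular nor parabolically regular at $\bar p$, and these points are not covered by [14] or [12].

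The same curve shows why uniformity is needed. For $\bar p=r^{10}\in\mathcal P_{10}$, the single objective $h_0+h_5^3+\|h-h_5r^5\|^2$ has $\tau(d)>0$ for every non-zero critical $d$. Its value on the curve is $-8\rho^{15}+O(\rho^{16})$.

### 4.2. Cones of non-negative splines

For $l\ge2$, let $\mathcal S_l$ be the cone of the spline setting with $m=2l-2$. It is pointed and semialgebraic, and has non-empty interior in a space of dimension $l+2$. The next theorem shows that neither the bound $n-2$ in Theorem 2.5 nor the number two in Theorem 3.1 can be lowered.

**Theorem 4.5.** *At $\bar p=r^{2m}$ one has $\nu(\mathcal S_l,\bar p)=l$. Moreover, every single-objective Problem (5) with $K=\mathcal S_l$ that is admissible at $\bar p$ is exact.*

*Proof.* Take $f_1,\dots,f_{l-1}$ from (12), with $u=1$ and $\chi=r_+^m$, and put $f_l(p)=h_m$. Critical directions now satisfy $d_m\le0$, so those of order $m$ again have $\kappa_0(d)=d_m^2/2$. On the curve (13), $f_l=-2\rho^m$. The proof of Theorem 4.4(ii) therefore gives $\gamma<0<\tau$, and $\nu(\mathcal S_l,\bar p)\le l$.

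For exactness we use Lemma 4.3. If $P$ has a leading-positive element, Lemma 4.2(i) gives (11). Assume that it has none. Then $Ad$ has order $m$, so $Ad\in\operatorname{span}\{\chi,\bar p\}$. Since $\chi\ge0$, one of the numbers $\kappa_0(\pm Ad)$ is zero. It remains to show that $-d$ is critical, that is, that all gradients annihilate $d$.

For a single objective this follows from weak stationarity.

Now let $G$ be the identity, with at most $l-1$ objectives. The subspace $\{h:h_1=0\}$ has dimension $l+1$, so the common kernel of the gradients in it has dimension at least two. An element of that kernel of order less than $m$ would be, up to sign, leading-positive and critical. Hence the kernel equals $\operatorname{span}\{\chi,\bar p\}$, which contains $d$. ∎

### 4.3. Cones with non-empty second-order tangent sets

In the preceding examples some second-order tangent sets are empty, whereas [14, Theorem 3.4] assumes that they are non-empty and convex. Every finite threshold still occurs under that assumption. In the spline space with $m=2l-2$, put

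$$\hat h(y)=\sum_{i<m}h_iy^i-h_my^m,\qquad F=\{h:\hat h\ge0\text{ on }\mathbb R\},\qquad\mathcal R_l=\mathcal S_l\cap F.$$

**Theorem 4.6.** *Let $l\ge2$ and $\bar p=r^{2m}$. The set $T^2_{\mathcal R_l}(\bar p,d)$ is non-empty and convex for every tangent direction $d$, and $\nu(\mathcal R_l,\bar p)=l-1$.*

*Proof.* The cone $F$ contains the line $\mathbb R\bar p$. It therefore satisfies (H) at $\bar p$, with $T^2_F(\bar p,d)=T_F(d)$. The function $1-r_+^m+r^{2m}$ is interior to both $\mathcal S_l$ and $F$. Applying (6) to the constraint $(p,p)\in\mathcal S_l\times F$, we obtain

$$T_{\mathcal R_l}(\bar p)=F,\qquad T^2_{\mathcal R_l}(\bar p,d)=\{w\in T_F(d):w_0\ge\kappa_0(d)\}.$$

Every $d\in F$ is leading-positive or has order $m$. So $\kappa_0(d)<\infty$, and the second set contains all large constants.

Take $f_1,\dots,f_{l-1}$ from (12). The inequality $d_m\le0$ holds throughout $F$, so $\tau>0$ as in Theorem 4.5. For $h=p_\rho-\bar p$,

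$$\hat h(\rho y)=\rho^{2m}(2y^m+y+1-2\eta),$$

which is non-negative if $\eta$ is chosen small. Hence $p_\rho\in\mathcal R_l$ and $\gamma<0$.

Now take a problem with at most $l-2$ objectives, and a minimizing sequence with direction $d$. If $\kappa_0(d)\le0$, then every $w$ with $\bar p+td+\frac12t^2w\in\mathcal R_l$ for some $t>0$ already lies in $T^2_{\mathcal R_l}(\bar p,d)$. Lemma 2.1(ii) gives exactness.

Otherwise $\hat d=|d_m|y^m\ne0$. The gradients annihilate some leading-positive combination $v$ of the $l-1$ functions $1,r^2,\dots,r^{m-2}$. Since $v\ge0$ near $0$ and $\deg v<m$, we have $d_\varepsilon=d+\varepsilon v\in F$ for small $\varepsilon>0$. This direction is critical and leading-positive, so $0\in T^2_{\mathcal R_l}(\bar p,d_\varepsilon)$. By (2),

$$\tau(d_\varepsilon)\le\max_{\theta\in\Theta}H_\theta(d_\varepsilon)\longrightarrow\max_{\theta\in\Theta}H_\theta(d)\le\gamma.$$

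The last inequality holds because $\langle a_\theta,\cdot\rangle\ge0$ on $\mathcal R_l-\bar p$. Hence $\tau\le\gamma$. ∎

## 5. Conclusion

Without upper second-order regularity, the exactness of the second-order test at a point of a convex cone depends on the number of objectives, and the first failure can occur at any number. Under (H), the largest finite threshold of a cone in $\mathbb R^n$ is exactly $n-2$ for $n\ge4$, and there is no failure for $n\le3$. If the cone also has interior points and all constraint mappings satisfying Robinson constraint qualification are admitted, two objectives decide exactness and one does not.

For non-negative univariate polynomials, the scalar theory is exact at every point, while the bi-objective theory fails from degree six on. We have not determined the threshold in general at polynomials with several zeros of multiplicity greater than two.
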